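# LOWER BOUNDS FOR EVERY ARTIFICIAL VECTOR IN PRINCIPAL PIVOTING FOR BOX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

Wang's principal pivoting scheme for box linear complementarity problems leaves the choice of the artificial vector to the user. This paper shows that, from a prescribed start, every choice may be exponentially slow, even when the matrix is symmetric and positive definite. An example with $n=8m+3$ variables and data of polynomial length is given on which the scheme, started with all variables at their lower bounds, makes at least $2^{m-3}-3$ pivots for every artificial vector. Just one upper bound is active at its solution. For a symmetric positive definite problem with no active upper bound, some artificial vector always gives at most $n$ pivots from that start. A second example requires more than $3^n/6$ pivots for every artificial vector, although the scheme starts from the optimal dictionary with only one nonbasic variable at the wrong bound. No nondegenerate run on a positive definite problem exceeds $3^n-1$ pivots.

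**Keywords** Box linear complementarity problem, Principal pivoting, Artificial vector, Exponential lower bound

**2020 MR Subject Classification** 90C33, 90C20, 90C60

## §1. Introduction

Wang gave in [10] a finite principal pivoting scheme for box linear complementarity problems (BLCPs) with row sufficient matrices. The scheme adds a term $tp$ to a principal dictionary so that every pair of complementary variables is "in kilter", and then drives $t$ down to zero. Any vector $p$ that serves this purpose may be used, and we call it an artificial vector. Its choice is the most natural place to look for an improvement of the scheme. For some classes of linear complementarity problems (LCPs), a well chosen vector limits parametric principal pivoting to $n$ pivots$^{[9]}$.

The classical exponential examples do not exclude such an improvement. Those of Murty$^{[8]}$ and Fathi$^{[4]}$ for LCPs, and those of Gärtner, Jaggi and Maria$^{[5]}$ and of Mairal and Yu$^{[7]}$ for regularization paths, each concern one prescribed direction. Lower bounds for all directions were obtained recently for the shadow simplex method. Black$^{[2]}$ constructed linear programs on which every shadow path from a given vertex is exponentially long. Black and Xue$^{[3]}$ found a polytope of dimension $d+1$ with $(2d+1)(d+1)+1$ facets, and an objective $w$, such that the parametric objective $w+\lambda c$ has at least $2^{d-1}$ optima for every $c$ independent of $w$. In these works the difficulty is built into the feasible polytope, which the parameter cannot disturb. In a BLCP the region is a box, and $p$ acts on every pair of complementary variables, including those meant to cause the difficulty.

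This paper shows that the choice of $p$ may nevertheless be of no help, even to one who knows the solution. The matrices considered are all symmetric and positive definite. We prove the following.

1. From the standard start $x=a$, every artificial vector may require $2^{\Omega(n)}$ pivots, with only one upper bound active at the solution (Theorem 2.1).
2. If no upper bound is active at the solution, some artificial vector requires at most $n$ pivots from that start (Theorem 2.2). So the first result has no counterpart for ordinary LCPs with such matrices.
3. When other initial dictionaries are admitted, as they are in [10], every artificial vector may require more than $3^n/6$ pivots (Theorem 3.1). This is within a factor 6 of the length of the longest nondegenerate run.

Let $N=\{1,\dots,n\}$, let $M\in R^{N\times N}$ be symmetric and positive definite, and let $a<b$. The BLCP asks for $x,y\in R^N$ such that

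$$
\begin{cases} y=Mx+q,\\ a\le x\le b,\\ y_i>0\implies x_i=a_i,\\ y_i<0\implies x_i=b_i.\end{cases}
$$

This amounts to minimizing $\frac12x^\top Mx+q^\top x$ over the box $[a,b]$. The pair $(x_i,y_i)$ is *in kilter* if it satisfies the last three conditions. All bounds are finite, except that infinite upper bounds are allowed in Theorem 2.2. We write $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the vector of ones.

On such a problem the scheme of [10] runs as follows. A *start* is a partition $N=L\cup F\cup U$. In the initial dictionary $x_F$ and $y_{L\cup U}$ are basic, and the nonbasic variables are set to $x_L=a_L$, $x_U=b_U$, $y_F=0$. The *standard start* is $L=N$. A term $tp$ is added to the right hand side so that all pairs are in kilter at a positive value of $t$, which we normalize to 1. Then $t$ decreases. Whenever a basic variable blocks the decrease, it is exchanged with its complement by a principal pivot. The diagonal entries of every dictionary are positive, so the transitional step of [10] never occurs (see [10, Remark 2.1]).

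Our lower bounds allow degeneracy and any rule for breaking ties. They rest on two elementary properties of a run.

**Property 1.1.** *Let $(x^0,y^0)$ be the values of the variables at $t=1$, and put $\tilde p=y^0-Mx^0-q$. The values $x=x(t)$, $y=y(t)$ during the run form the unique in-kilter solution of*

$$y=Mx+q+t\tilde p=M(x-tx^0)+(1-t)q+ty^0. \tag{1.1}$$

*For $x=x(t)$ and $x'=x(t')$ we have*

$$(x-x')^\top M(x-x')\le (t'-t)\,\tilde p^\top(x-x'). \tag{1.2}$$

*In particular $x(t)$ is Lipschitz continuous.*

Indeed, (1.1) is the augmented dictionary solved for $y$, and (1.2) restates the inequality $(y-y')^\top(x-x')\le0$, which holds for any two in-kilter points.

**Property 1.2.** (i) *If a linear function of $x(t)$ is alternately positive and negative at $k$ increasing values of $t$, then the run has at least $k-2$ pivots.*

(ii) *A pivot on the index $i$ occurs between a moment at which $a_i<x_i<b_i$ and a moment at which $y_i\ne0$. Two pivots on $i$ occur between moments at which $x_i$ is nonbasic at opposite bounds.*

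Both assertions hold because, between two successive pivots, the nonbasic variables are constant and $x(t)$ is affine in $t$.

## §2. The Example for the Standard Start

The example contains a "clock" $s$ and two groups of variables $g$ and $g'$. Every artificial vector makes the clock advance. During a first range of $s$, the group $g$ has to oscillate provided that the artificial vector acts at least as strongly on $g'$ as on $g$. During a second range the two groups exchange their roles. One further variable $h$ covers the case in which the artificial vector acts on neither group.

Fix $m\ge4$ and put

$$n=8m+3,\quad J=2^{m-3},\quad C=5^{m+2},\quad S=C^2,\quad T=3S^3,\quad \eta=T^{-10}.$$

The construction is as follows.

**Step 1 (The Block).** For $s\in R$, $r\in R^m$ and $v\in R^{m+1}$, put

$$\Psi(r)=\sum_{k=1}^m5^{m-k}r_k,$$

and let $\Sigma(s;r,v)$ denote the system of $4m+1$ inequalities

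$$
\begin{cases}
-r_1\le 2s+1,\\
\pm2r_{k-1}-r_k\le s+5 & (2\le k\le m),\\
\pm v_j+2\Psi(r)\le5^m(s+5) & (1\le j\le m+1).
\end{cases}
$$

Each has the form $\lambda(r,v)\le\alpha s+\beta$, where $1\le\alpha,\beta\le C$ and the absolute values of the coefficients of the linear form $\lambda$ sum to at most $C$. The first two lines are folding inequalities of a familiar kind$^{[1,6]}$.

**Step 2 (The Polyhedron).** Let $\zeta=(g,g',h)\in R^m\times R^m\times R$ and $z=(s,\zeta)$. Write as $Az\le b$ the following $n$ inequalities, with all variables moved to the left:

(a) $h\le Cs$, which is taken as the first row;

(b) $\lambda(g,(g',h))\le\alpha s+\beta$ for each inequality of the block;

(c) $\lambda(g',(g,h))\le\alpha s/S+\beta S$ for each inequality of the block.

Thus (b) is $\Sigma(s;g,(g',h))$, and (c) is equivalent to $\Sigma(s/S^2;g'/S,(g,h)/S)$. We have $b_1=0$ and $b_i\ge1$ for $i>1$, and every entry in the $s$-column of $A$ is at most $-1/S$. Put

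$$Q(s)=\{\zeta: A(s,\zeta)\le b\}.$$

The columns of $A$ are independent. For if $Az=0$, the rows containing $\pm v_j$ in (b) and (c) give $\zeta=0$, and then (a) gives $s=0$.

**Step 3 (The BLCP).** For $x\in R^N$ define the linear maps

$$z(x)=(s(x),\zeta(x))=(A^\top A)^{-1}A^\top x,\qquad \rho(x)=x-Az(x).$$

Take $b$ as in Step 2, and define $a$, $q$ and the symmetric matrix $M$ by

$$a=A(T,0),\qquad q=-e_1,\qquad x^\top Mx=s(x)^2+\eta\|\zeta(x)\|_2^2+\frac{T^2}{\eta^2}\|\rho(x)\|_2^2 .$$

Since $x=Az(x)+\rho(x)$, the matrix $M$ is positive definite. The data are rational and of length polynomial in $n$. Moreover $a<0\le b$ and

$$\|b-a\|_\infty\le C(T+S)\le T^2. \tag{2.1}$$

The solution is $x=0$, $y=-e_1$. There $x_1=b_1$, and all the other variables lie strictly between their bounds.

We first examine the block. For $1\le s\le4$ define $\bar r=\bar r(s)$ by

$$\bar r_1=-(2s+1),\qquad \bar r_k=2|\bar r_{k-1}|-(s+5)\quad(2\le k\le m).$$

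By induction, $|\bar r_k|\le s+5$ for every $k$.

**Lemma 2.1.** (i) *There are numbers $1=s_0<s_1<\dots<s_J=4$, at mutual distances at least $2/J$, such that $\bar r_m(s_j)=(-1)^j(s_j+5)$.*

(ii) *If $1\le s\le4$, every solution of $\Sigma(s;r,v)$ satisfies $\|(r,v)\|_\infty\le C$.*

(iii) *Let $1\le s\le4$, $c'\in R^m$, $c''\in R^{m+1}$ and $\|c'\|_1\le\|c''\|_1$. Then $\Sigma(s;r,v)$ has a solution $(\bar r,\bar v)$ such that every solution $(r,v)$ satisfies*

$$c'^\top(r-\bar r)+c''^\top(v-\bar v)\ge\|c''\|_1\,\|r-\bar r\|_1 .$$

**Proof.** (i) The function $\theta(s)=\bar r_2/(s+5)=(3s-3)/(s+5)$ increases from 0 to 1 on $[1,4]$, with derivative at most $1/2$. Define $s_j$ by $\theta(s_j)=j/J$. These numbers are at least $2/J$ apart, and at $s_j$ we have $\bar r_3/(s+5)=-1+2j/J$. The ratio $\bar r_m/(s+5)$ is obtained from this number by $m-3$ applications of the map $\vartheta\mapsto2|\vartheta|-1$, and so equals $(-1)^j$.

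(ii) Put $\Delta=r-\bar r$ and $\Delta_0=0$. The first two lines of the block give $\Delta_k\ge-2|\Delta_{k-1}|$, whence $\Delta_k\ge|\Delta_k|-4|\Delta_{k-1}|$. Multiplying by $5^{m-k}$ and summing, we obtain

$$\Psi(r)-\Psi(\bar r)\ge\|\Delta\|_1 .$$

Let $B=5^m(s+5)-2\Psi(\bar r)$. As $|2\Psi(\bar r)|\le5^m(s+5)/2$, we have $0<B\le14\cdot5^m$. The third line of the block now gives

$$\|v\|_\infty\le B-2\|\Delta\|_1. \tag{2.2}$$

Hence $\|v\|_\infty\le B\le C$ and $\|r\|_\infty\le9+B/2\le C$.

(iii) Take $\bar v_j=-B\operatorname{sgn}c''_j$. Then $(\bar r,\bar v)$ is a solution. By (2.2), $c''^\top(v-\bar v)\ge2\|c''\|_1\|\Delta\|_1$, while $c'^\top\Delta\ge-\|c''\|_1\|\Delta\|_1$. ∎

Call $[1,4]$ the *first window* and $[S^2,4S^2]$ the *second window*.

**Lemma 2.2.** *In the first window $Q(s)$ is defined by* (b) *alone, and in the second window by* (c) *alone. In either window, every $\zeta\in Q(s)$ satisfies $\|\zeta\|_\infty\le CS$, and*

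$$A(s,0)\le b-\mathbf 1,\qquad A(s,\zeta)\ge a+2\cdot\mathbf 1\quad\text{whenever }\|\zeta\|_\infty\le2CS. \tag{2.3}$$

**Proof.** In the first window, (b) and Lemma 2.1(ii) give $\|\zeta\|_\infty\le C$. Then (a) holds, and the left hand sides in (c) are at most $C^2=S$, so (c) holds. In the second window, (c) gives $\|\zeta\|_\infty\le CS$. Then (a) holds, and the left hand sides in (b) are at most $C^2S=S^2\le s$, so (b) holds.

The first inequality of (2.3) is clear from $s\ge1$. For the second, every component of $A(s,\zeta)-a=A(s-T,\zeta)$ is at least

$$(T-4S^2)/S-2C^2S=S^2-4S\ge2.\qquad∎$$

**Theorem 2.1.** *On the above BLCP of order $n=8m+3$, the scheme with the standard start makes at least $2^{m-3}-3$ pivots, whatever the artificial vector may be.*

**Proof.** Here $x^0=a$, and all that is known of $u=y^0$ is that $u\ge0$. Write $s,\zeta,\rho$ for the values of the maps of Step 3 at $x=x(t)$, and put

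$$d(t)=tu-(1-t)e_1 .$$

Since $z(a)=(T,0)$ and $\rho(a)=0$, Property 1.1 says that $x(t)$ minimizes over $[a,b]$ the function

$$f_t(x)=\frac12\big(s(x)-tT\big)^2+\frac\eta2\|\zeta(x)\|_2^2+\frac{T^2}{2\eta^2}\|\rho(x)\|_2^2+d(t)^\top x .$$

First, we show that $x(t)$ stays close to the range of $A$, however large $u$ is. As all pairs are in kilter, $y^\top(x-a)\le0$, that is,

$$(s-tT)(s-T)+\eta\|\zeta\|_2^2+\frac{T^2}{\eta^2}\|\rho\|_2^2+tu^\top(x-a)\le(1-t)(x_1-a_1).$$

The first term is at least $-T^2/4$, and the right hand side is at most $CT\le 3T^2/4$. The other terms on the left are nonnegative. Therefore, for all $t\in[0,1]$,

$$\|\rho\|_2\le\eta,\qquad tu^\top(x-a)\le T^2. \tag{2.4}$$

Secondly, let $t$ be such that $s$ lies in a window. We show that $\hat\zeta=(1-\eta)\zeta$ nearly solves a linear program over $Q(s)$. By (2.3) and (2.4),

$$A(s,\hat\zeta)=(1-\eta)(x-\rho)+\eta A(s,0)\le(1-\eta)(b+\eta\mathbf 1)+\eta(b-\mathbf 1)\le b .$$

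So $\hat\zeta\in Q(s)$, and $\|\zeta\|_\infty\le2CS$ by Lemma 2.2. Now (2.3) gives $x-a\ge\mathbf 1$, and (2.4) yields

$$t\|u\|_1\le T^2,\qquad \|d(t)\|_1\le2T^2. \tag{2.5}$$

Let $A'$ be $A$ without its $s$-column, and put $c(t)=A'^\top d(t)$. For any $\bar\zeta\in Q(s)$, the point $\bar x=A(s,\bar\zeta)$ lies in $[a,b]$ by Lemma 2.2. The inequality $f_t(x)\le f_t(\bar x)$ gives

$$c(t)^\top(\zeta-\bar\zeta)\le\frac\eta2\|\bar\zeta\|_2^2-d(t)^\top\rho\le3\eta T^2,$$

where we used $\|\bar\zeta\|_2^2\le(2m+1)S^3\le T^2$. In addition,

$$|c(t)^\top(\hat\zeta-\zeta)|\le\eta\|d(t)\|_1\|A'\zeta\|_\infty\le4\eta T^2S^2 .$$

Since $3+4S^2\le T$, it follows that

$$c(t)^\top(\hat\zeta-\bar\zeta)\le\eta T^3=T^{-7}\qquad\text{for every }\bar\zeta\in Q(s). \tag{2.6}$$

Thirdly, we choose the window. The first row of $A'$ picks out the coordinate $h$. Hence, in the order $(g,g',h)$,

$$c(t)=(t\gamma,\ t\gamma',\ t\kappa-1),$$

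where $\gamma,\gamma'\in R^m$ and $\kappa\in R$ depend only on $u$. If $\|\gamma\|_1\le\|\gamma'\|_1$, put $\sigma=1$ and let $\varphi(x)$ be the coordinate $g_m$ of $\zeta(x)$. Otherwise put $\sigma=S$ and let $\varphi(x)$ be the coordinate $g'_m$. In either case $\varphi$ is linear.

The function $s(x(t))$ is continuous, and equals 0 at $t=0$ and $T$ at $t=1$. Let $t_j$ be the least $t$ at which it equals $\sigma^2s_j$. Then $0<t_0<t_1<\dots<t_J$. Call $j$ *good* if $|t_j\kappa-1|\ge T^{-7}$.

At $t=t_j$ the vector $\hat\zeta/\sigma$, arranged as in (b) if $\sigma=1$ and as in (c) if $\sigma=S$, is a solution $(r,v)$ of $\Sigma(s_j;r,v)$. Let $(c',c'')$ be $c(t_j)$ arranged in the same way. Our choice of $\sigma$ ensures $\|c'\|_1\le\|c''\|_1$, and $t_j\kappa-1$ is a component of $c''$. Take $(\bar r,\bar v)$ from Lemma 2.1(iii). By Lemma 2.2, $\sigma(\bar r,\bar v)$ corresponds to a point $\bar\zeta\in Q(\sigma^2s_j)$. So Lemma 2.1(iii) and (2.6) give

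$$\sigma\,|t_j\kappa-1|\;\|r-\bar r(s_j)\|_1\le T^{-7}.$$

If $j$ is good, then $\|r-\bar r(s_j)\|_1\le1$, and $r_m$ has the sign $(-1)^j$ by Lemma 2.1(i). As $\varphi(x(t_j))$ is a positive multiple of $r_m$,

$$(-1)^j\varphi(x(t_j))>0\qquad\text{for every good }j. \tag{2.7}$$

Finally, at most one $j$ fails to be good. Suppose that two fail, and let $t<t'$ be the corresponding values, with $x=x(t)$ and $x'=x(t')$. Then $t'\kappa>1/2$ and $(t'-t)\kappa<2T^{-7}$, so that

$$t'-t\le4T^{-7}t' .$$

Here $\tilde p=u-Ma+e_1$, and $|a^\top M(x-x')|=T|s(x)-s(x')|\le T^2$. By (2.1) and (2.5),

$$t'\,|\tilde p^\top(x-x')|\le T^4+T^2+T^2\le2T^4 .$$

Now (1.2) gives

$$(s(x)-s(x'))^2\le(x-x')^\top M(x-x')\le8T^{-3}<(2/J)^2,$$

contrary to Lemma 2.1(i).

Discard the exceptional index, if there is one, together with one of its neighbours. By (2.7), $\varphi(x(t))$ alternates in sign at the remaining values $t_j$, of which there are at least $J-1$. Property 1.2(i) gives at least $J-3$ pivots. ∎

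**Remark 2.1.** Lemmas 2.1 and 2.2 show that, for every nonzero linear objective on $\zeta$, any continuous piecewise linear path of minimizers over $Q(s)$, $1\le s\le4S^2$, has at least $2^{m-3}$ pieces. This is a statement of the kind proved by Black and Xue$^{[3]}$. Letting two blocks exchange their roles achieves it with $O(m)$ inequalities, which is why the exponent in Theorem 2.1 is linear in $n$.

In the example, exactly one variable has to travel from its lower bound to its upper bound. The next theorem shows that this cannot be dispensed with.

**Theorem 2.2.** *Let $M$ be symmetric and positive definite, let $a$ be finite, and suppose that the solution satisfies $x^*<b$. Then, for some artificial vector, the scheme with the standard start makes exactly $|\{i:x_i^*>a_i\}|$ pivots. This is the least number possible.*

**Proof.** Every $x_i$ with $x_i^*>a_i$ must become basic, which proves the last assertion. Translate so that $a=0$, and ignore the upper bounds for the moment. Given $u$, let $(\xi(\tau),\upsilon(\tau))$, $\tau\ge0$, solve

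$$\upsilon=M\xi+q+\tau u,\qquad \xi\ge0,\quad\upsilon\ge0,\quad\xi^\top\upsilon=0,$$

so that $\xi(0)=x^*$. We claim that there are $u>0$ and numbers $\tau_i\ge0$, the positive ones being distinct, such that

$$\xi_i(\tau)>0\ \text{ for }0\le\tau<\tau_i,\qquad \upsilon_i(\tau)>0\ \text{ for }\tau>\tau_i .$$

The claim is proved by induction on $n$, the case $n=0$ being empty. An index $i$ will be chosen below. Apply the induction hypothesis to the problem with row and column $i$ deleted. This gives $u'$, $\xi'(\tau)$ and the numbers $\tau_j$, $j\ne i$. Extend $u'$ and $\xi'$ by a zero in position $i$, and put $u=u'+\Lambda e_i$. For large $\Lambda$ the function

$$\psi(\tau)=(M\xi'(\tau)+q)_i+\Lambda\tau$$

is strictly increasing, since $\xi'$ is Lipschitz continuous. Wherever $\psi(\tau)\ge0$, we have $\xi(\tau)=\xi'(\tau)$ and $\upsilon_i(\tau)=\psi(\tau)$.

If some $x_i^*$ is zero, choose this $i$. Then $\xi'(0)=x^*$ and $\psi(0)\ge0$, so $\tau_i=0$ will do.

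If $x^*>0$, let $H=[h_{jk}]=M^{-1}$ and choose $i$ so as to minimize $x_i^*/\sqrt{h_{ii}}$. The point $\tilde x=x^*-(x_i^*/h_{ii})He_i$ has $\tilde x_i=0$. For $j\ne i$ it has $\tilde x_j>0$, because $|h_{ij}|<\sqrt{h_{ii}h_{jj}}$. It solves the smaller problem at $\tau=0$, so all $\tau_j$ with $j\ne i$ are positive. The $i$-th component of $x^*-\tau Hu$ vanishes at

$$\tau_i=x_i^*/(\Lambda h_{ii}+(Hu')_i).$$

As $\Lambda\to\infty$, we have $\tau_i\to0$ and $x^*-\tau_iHu\to\tilde x$. Hence, for large $\Lambda$, $\tau_i$ is smaller than every other $\tau_j$, and $\xi(\tau)=x^*-\tau Hu>0$ on $[0,\tau_i)$. At $\tau_i$ this path meets $\xi'$, and $\psi(\tau_i)=0$. The claim follows.

Now choose the artificial vector so that $y^0=\delta u$ with $\delta>0$. Without upper bounds, the solution of (1.1) for $t<1$ is

$$(x(t),y(t))=(1-t)(\xi(\tau),\upsilon(\tau)),\qquad \tau=\frac{\delta t}{1-t}.$$

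Choose $\bar\tau>0$ such that $\xi(\tau)<b$ on $[0,\bar\tau]$. The path $\xi$ is bounded, being zero for large $\tau$, and $1-t\le\delta/\bar\tau$ when $\tau\ge\bar\tau$. So for small $\delta$ we have $x(t)<b$ throughout, and the upper bounds never block. By the claim, each $x_i$ with $x_i^*>0$ becomes basic once, at a value of $t$ of its own, and no other pivot occurs. ∎

## §3. The Example for Other Starts

The scheme may also be started from a dictionary in which some of the $x_i$ are basic, for instance one left by a related problem. A basic variable with two finite bounds restricts the artificial vector, because its value at $t=1$ has to lie between them. This restriction leads to a lower bound of the largest possible order. The recurrence $\nu\mapsto3\nu-1$ below is the one found by Mairal and Yu$^{[7]}$ for a single prescribed path. What is added here is that no artificial vector escapes it.

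Let $n\ge2$. The construction is as follows.

**Step 1 (The Box).** For $2\le k\le n$ put $b_k=5^{n+1-k}$ and $a_k=-b_k$. Put $D=48b_2^2$, $a_1=-D$ and $b_1=0$.

**Step 2 (The BLCP).** Put $\varepsilon=1/(32D)$, and define linear forms by

$$\ell_2(x)=x_1,\qquad \ell_{k+1}(x)=\ell_k(x)-2x_k\quad(2\le k<n).$$

Define $q$ and the symmetric matrix $M$ by

$$q=-De_1,\qquad x^\top Mx=x_1^2+\sum_{k=2}^n\varepsilon^{k-1}\big(x_k-\ell_k(x)\big)^2 .$$

Again $M$ is positive definite and the data have polynomial length. The solution is $x=0$, $y=-De_1$. In the optimal dictionary $y_1,x_2,\dots,x_n$ are basic.

**Theorem 3.1.** *On this BLCP, take any start with $1\in L$, and let $m=|F|$. Then the scheme makes at least $(3^m+3)/2$ pivots, whatever the artificial vector may be. In particular, from the optimal dictionary with $x_1$ set to $a_1$ instead of $b_1$, it makes more than $3^n/6$ pivots.*

**Proof.** Put $\xi=\xi(t)=x(t)-tx^0$, and write $\ell_k$ for $\ell_k(\xi(t))$. These are continuous functions of $t$ which vanish at $t=0$. We have $|\xi_1|\le D$ and $|\xi_k|\le2b_k$ for $k\ge2$, so $|\xi_k-\ell_k|\le2D$. Differentiating the quadratic form of Step 2, we get

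$$(M\xi)_1=\xi_1+\delta_1,\qquad (M\xi)_k=\varepsilon^{k-1}(\xi_k-\ell_k+\delta_k)\quad(k\ge2), \tag{3.1}$$

where $|\delta_k|\le4D\varepsilon/(1-\varepsilon)\le1/4$ for every $k$.

We shall look only at $0\le t\le t^*=1/(4b_2)$. There $|tx_k^0|\le1/4$ for $k\ge2$, and hence

$$|\xi_k|\le b_k+\tfrac14\qquad(k\ge2). \tag{3.2}$$

Let $\operatorname{mid}$ denote the median of three numbers. For $k\in F$ we have $q_k=y_k^0=0$, so $y_k=(M\xi)_k$ by (1.1). The pair $k$ being in kilter, (3.1) gives

$$\xi_k=\operatorname{mid}(-b_k-tx_k^0,\ \ell_k-\delta_k,\ b_k-tx_k^0).$$

Consequently

$$|\xi_k-\operatorname{mid}(-b_k,\ell_k,b_k)|\le\tfrac14\qquad(k\in F). \tag{3.3}$$

Say that $\ell_k$ *has $\nu$ swings* if there are $\nu$ increasing values of $t$ in $(0,t^*]$ at which $|\ell_k|\ge4b_k$ and the signs of $\ell_k$ alternate.

First, $\ell_2=\xi_1=x_1+tD$ has one swing. By (1.1) and (3.1), $y_1=x_1-D+\mu t+\delta_1$ with $\mu=2D+y_1^0$. Therefore

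$$x_1=\operatorname{mid}(-D,\ D-\mu t-\delta_1,\ 0).$$

If $\mu t^*/3\le D-1$, then at $t=t^*/3$ we have $x_1=0$ and $\ell_2=Dt^*/3=4b_2$. Otherwise, at $t=t^*$ we have $x_1=-D$ and $\ell_2=-(1-t^*)D\le-4b_2$.

Secondly, let $2\le k<n$ and suppose that $\ell_k$ has $\nu$ swings. At each of them, by (3.2), $\ell_{k+1}=\ell_k-2\xi_k$ has the sign of $\ell_k$, and

$$|\ell_{k+1}|\ge2b_k-\tfrac12\ge4b_{k+1}.$$

So $\ell_{k+1}$ has $\nu$ swings as well.

If $k\in F$, more is true. Whenever $\ell_k=\pm b_k$, (3.3) shows that $\ell_{k+1}$ has the sign opposite to that of $\ell_k$, and

$$|\ell_{k+1}|\ge b_k-\tfrac12\ge4b_{k+1}.$$

Between $t=0$ and its first swing, $\ell_k$ passes through that one of $\pm b_k$ which has the sign of the swing. Between a positive swing and the following negative one it passes through $b_k$ and later through $-b_k$, and symmetrically in the other case. Inserting these $2\nu-1$ values of $t$, we see that $\ell_{k+1}$ has $3\nu-1$ swings.

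It follows that, if $k\in F$ is preceded by exactly $j$ elements of $F$, then $\ell_k$ has $\nu=(3^j+1)/2$ swings. At each swing, (3.1) and (3.2) show that $y_k$ is nonzero and of the sign opposite to that of $\ell_k$. At $t=0$ we have $a_k<x_k<b_k$. By Property 1.2(ii) there are at least $2\nu-1=3^j$ pivots on $k$. There are also two pivots on the index 1, which starts at $a_1$ and ends at $b_1$ with $y_1<0$. The total is at least

$$2+\sum_{j=0}^{m-1}3^j=\frac{3^m+3}{2}.$$

The last assertion is the case $m=n-1$. ∎

**Remark 3.1.** The order $3^n$ is exact. For each of the $3^n$ partitions $N=L\cup F\cup U$, the values of $t$ at which the corresponding dictionary is in kilter form an interval. A nondegenerate run leaves this interval at its lower end and never returns. Hence, on any BLCP with a positive definite matrix, such a run has at most $3^n-1$ pivots.

**Remark 3.2.** The proofs of Theorems 2.1 and 3.1 use only Properties 1.1 and 1.2. They therefore apply to any active set method which, from the stated starts, follows the minimizer while the linear term moves along a segment, the matrix and the bounds being fixed. They make no claim about other starts, or about methods that change the artificial vector during the run.
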